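# Finite dimensional approximation of nonparametric experiments through exact sufficiency

Claude

*Autonomous unpublished manuscript*

Carter (2001) bounded the information lost when an independent sample, or a Gaussian process with drift, is reduced to its totals over the cells of a partition. This note derives both of his bounds from a single observation. If each interpolating kernel is placed on its own copy of the sample space, the parameter becomes a step function and the totals are exactly sufficient. Merging the copies then gives the required approximation, with no covariance to correct. The rate on the unit interval follows from one Taylor expansion, valid up to the endpoints.

**1. Introduction.** Consider two nonparametric experiments on an arbitrary probability space $(\mathcal X,\mathcal A,P_0)$. In the density experiment $\mathcal P$, the data are $n$ independent points from the distribution $P_f$ with $P_0$-density $f\in\mathcal F$. In the Gaussian experiment $\mathcal Q$, the data are

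$$Y_g(x)=P_0(gx)+\sigma W(x),\qquad x\in L^2(P_0),$$

where the drift $g$ belongs to $\mathcal G\subset L^2(P_0)$ and $W$ is the centered Gaussian process with covariance $P_0(xy)$. Write $Q_g$ for the law of $Y_g$ on the product $\sigma$-field. A measure applied to a function denotes the integral, and sets are identified with their indicators.

Fix a partition $\chi_1,\dots,\chi_m$ with $P_0\chi_i=1/m$. The experiments $\bar{\mathcal P}$ and $\bar{\mathcal Q}$ retain only the *totals* over its cells. These are multinomial counts with probabilities $P_0(f\chi_i)$ in the first case, and independent $\mathcal N(P_0(g\chi_i),\sigma^2/m)$ variables in the second.

The loss is measured as in Le Cam (1964). For experiments $\mathcal E=\{P_\theta\}$ and $\mathcal E'=\{P'_\theta\}$, put

$$\delta(\mathcal E,\mathcal E')=\inf_T\sup_\theta\|P_\theta T-P'_\theta\|,\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\}.$$

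Here $T$ ranges over randomizations (Markov kernels) that do not depend on $\theta$, and $\|P-P'\|=\sup_A|PA-P'A|$. Totals are functions of the data, so $\delta(\mathcal P,\bar{\mathcal P})=\delta(\mathcal Q,\bar{\mathcal Q})=0$. The problem is to regenerate the data from the totals.

The main result of Carter (2001) does this by spreading the $i$th total according to a distribution $K_i$. It consists of a bound for each experiment, and yields the rate $\sqrt n\,m^{-\min(\alpha,3/2)}$ for $\alpha$-smooth functions on $[0,1]$. Both bounds are proved below in their original generality, with explicit constants and with his labels: Conditions A and B, Theorems 1 and 2. The rate is Corollary 1.

When $K_i$ is $P_0$ conditioned on $\chi_i$, all that is needed is the sufficiency of the totals for step functions, as in Brown and Low (1996). The faster rates use overlapping kernels, and then the spread-out Gaussian noise has the wrong covariance. Carter (2001) corrects it with $m$ Brownian bridges and checks the resulting covariance; the density experiment has a separate construction. Carter (2002) and Mariucci (2015) take the same route. The shortest Gaussian argument I know is that of Reiß (2008, Section 3.2), who revisits Carter (2006) for periodic linear splines. He derives an operator inequality from their Gram matrix, adds noise with the complementary covariance (compare Hansen and Torgersen (1974)), and fills in the orthogonal complement with white noise.

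Of those three steps, only the last is needed here, and only for step functions. A change of sample space removes the overlap, so the Brown–Low case already implies the general one, for both experiments. The device of factoring a Markov kernel through a product space is known from information geometry; see Ay, Jost, Lê and Schwachhöfer (2018, Theorem 3.2). Written out in full, the randomizations obtained below coincide with Carter's. The simplification lies in their justification, and in the rate calculation of Section 5.

**2. Separating the kernels.** The starting point is the classical fact about step functions. Let $(\Omega,\mu)$ be any probability space, partitioned into sets $S_1,\dots,S_m$ of positive measure.

LEMMA 1. *In either experiment on $(\Omega,\mu)$, suppose that the parameter $v$ takes a constant value $v_i$ on each $S_i$. Then a randomization not depending on $v$ generates the full data from the totals over the $S_i$.*

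PROOF OF LEMMA 1. A sample with counts $N=(N_1,\dots,N_m)$ has $\mu^n$-density $\prod_i v_i^{N_i}$. Its conditional law given $N=k$ is therefore $\mu^n(\,\cdot\mid N=k)$, whatever $v$ is.

For the Gaussian process, let $\bar x$ be the orthogonal projection of $x\in L^2(\mu)$ onto the span of the $S_i$. Since $x-\bar x$ is orthogonal to $v$,

$$Y_v(x)=Y_v(\bar x)+\sigma W(x-\bar x).$$

The first term is a known linear combination of the totals. The second is a process that does not involve $v$ and is uncorrelated with the totals, hence independent of them. It can be replaced by an independent copy. $\square$

Now return to $\mathcal X$ and choose the kernels.

CONDITION A. *Each of $K_1,\dots,K_m$ is a probability measure with a density with respect to $P_0$.*

For an integrable function $u$, define

$$\hat u=\sum_{i=1}^m P_0(u\chi_i)\,\frac{dK_i}{dP_0}.$$

Take $\Omega=\{1,\dots,m\}\times\mathcal X$, the union of the disjoint copies $S_i=\{i\}\times\mathcal X$. On $S_i$, let the measure $\mu$ be $K_i/m$ and let the function $\tilde u$ be the constant $mP_0(u\chi_i)$. Let $\pi(i,t)=t$ be the map that merges the copies. By these definitions,

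$$\mu S_i=P_0\chi_i,\qquad \mu(\tilde uS_i)=P_0(u\chi_i),\tag{2.1}$$

and

$$\pi\ \text{ carries the measure }\ \tilde u\,d\mu\ \text{ to }\ \hat u\,dP_0.\tag{2.2}$$

By (2.1), the totals for the parameter $u$ on $(\mathcal X,P_0)$ have the same law as the totals for the step function $\tilde u$ on $(\Omega,\mu)$. Both theorems use the randomization

$$\text{totals for }u\ \xrightarrow{\ \text{Lemma 1}\ }\ \text{data on }\Omega\text{ for }\tilde u\ \xrightarrow{\ \pi\ }\ \text{data on }\mathcal X\text{ for }\hat u .$$

**3. Recovering a sample from its counts.** To compare the data for $\hat u$ with those for $u$, recall the affinity $\rho=\int\sqrt{pp'}$ of two distributions with densities $p$ and $p'$. Cauchy–Schwarz applied to $|p-p'|=|\sqrt p-\sqrt{p'}|\,(\sqrt p+\sqrt{p'})$ gives the standard bound

$$\|P-P'\|^2\le 1-\rho^2.\tag{3.1}$$

THEOREM 1. *Under Condition A,*

$$\Delta(\mathcal P,\bar{\mathcal P})\le\sqrt n\,\sup_{f\in\mathcal F}\big\|f^{1/2}-\hat f^{1/2}\big\|_2 .$$

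PROOF OF THEOREM 1. From the counts, Lemma 1 generates $n$ independent points with law $\tilde f\,d\mu$. By (2.2), their images under $\pi$ have joint law $P_{\hat f}^n$. If $\rho$ is the affinity of $P_f$ and $P_{\hat f}$, the product measures have affinity $\rho^n$, so

$$\|P_f^n-P_{\hat f}^n\|^2\le1-\rho^{2n}\le 2n(1-\rho)=n\big\|f^{1/2}-\hat f^{1/2}\big\|_2^2.\qquad\square$$

**4. Recovering a Gaussian process from its increments.** In the Gaussian experiment the base measure determines the noise, so $\pi$ should also carry $\mu$ to $P_0$. This is precisely Carter's second condition.

CONDITION B. *The kernels average to the base measure: $m^{-1}\sum_i K_i=P_0$.*

In particular $dK_i/dP_0\le m$, so $\hat g\in L^2(P_0)$.

THEOREM 2. *Under Conditions A and B,*

$$\Delta(\mathcal Q,\bar{\mathcal Q})\le\frac1{2\sigma}\sup_{g\in\mathcal G}\|g-\hat g\|_2 .$$

PROOF OF THEOREM 2. From the totals, Lemma 1 generates the process $Y_{\tilde g}$ on $(\Omega,\mu)$. Since $\pi$ carries $\mu$ to $P_0$ and $\tilde g\,d\mu$ to $\hat g\,dP_0$, the process $x\mapsto Y_{\tilde g}(x\circ\pi)$ has law $Q_{\hat g}$.

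The Cameron–Martin formula $dQ_g/dQ_0=\exp\{\sigma^{-2}(Y(g)-\|g\|_2^2/2)\}$ shows that $Q_g$ and $Q_{\hat g}$ have affinity $\exp\{-\|g-\hat g\|_2^2/(8\sigma^2)\}$. By (3.1) and $1-e^{-s}\le s$, their distance is at most $\|g-\hat g\|_2/(2\sigma)$. $\square$

**5. Rates for the interpolating kernels.**

5.1. *The unit interval.* Let $P_0$ be uniform on $[0,1]$, and let the $\chi_i$ be consecutive intervals with midpoints $t_i=(i-\frac12)/m$. Suppose that every parameter $u$ satisfies

$$|u'(t)|\le M,\qquad |u'(s)-u'(t)|\le M|s-t|^{\alpha-1},\tag{5.1}$$

where $1<\alpha\le2$.

Let $w_i$ equal $1$ at $t_i$ and $0$ at the other midpoints, be linear between consecutive midpoints, and be constant on $[0,t_1]$ and on $[t_m,1]$. Then $w_i\ge0$ and $\int w_i=1/m$. Linear interpolation reproduces linear functions, so

$$\sum_i w_i(t)=1,\qquad \sum_i w_i(t)\,t_i=c(t),\tag{5.2}$$

where $c(t)$ is the point of $[t_1,t_m]$ nearest to $t$. Carter's kernels $dK_i/dP_0=mw_i$ thus satisfy Conditions A and B.

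Carter (2001) and Mariucci (2015, Lemma 4.2) estimate $\hat u-u$ successively at the midpoints, between them, and at the edges. These cases merge if $\hat u(t)$ is read as an expectation, as in Bernstein's proof of the Weierstrass theorem (Feller (1971, Chapter VII)). Given $t$, pick cell $i$ with probability $w_i(t)$; these are the weights of linear binning (Wand and Jones (1995)). Let $U_t$ be a uniform point of the chosen cell. Then

$$\hat u(t)=\mathbb E\,u(U_t),\qquad \mathbb E\,U_t=c(t),\qquad |U_t-t|\le\frac3{2m}.$$

The first relation is the definition of $\hat u$, the second is (5.2), and the third holds because $w_i(t)>0$ forces $|t-t_i|\le1/m$.

By (5.1), $|u(s)-u(t)-u'(t)(s-t)|\le M|s-t|^\alpha$. Setting $s=U_t$ and taking expectations gives, for every $t\in[0,1]$,

$$|\hat u(t)-u(t)|\le M|c(t)-t|+M\Big(\frac3{2m}\Big)^{\alpha}.$$

The function $|c(t)-t|$ is at most $1/(2m)$ and vanishes outside a set of length $1/m$. Hence

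$$\|\hat u-u\|_2\le\tfrac12Mm^{-3/2}+\tfrac94Mm^{-\alpha}\le3Mm^{-\min(\alpha,3/2)}.\tag{5.3}$$

COROLLARY 1. *If the members of $\mathcal F$ and $\mathcal G$ satisfy (5.1), and $f\ge\epsilon>0$ for all $f\in\mathcal F$, then*

$$\Delta(\mathcal P,\bar{\mathcal P})\le3M\sqrt{n/\epsilon}\;m^{-\min(\alpha,3/2)},\qquad \Delta(\mathcal Q,\bar{\mathcal Q})\le\frac{3M}{2\sigma}\,m^{-\min(\alpha,3/2)}.$$

PROOF OF COROLLARY 1. Insert (5.3) into Theorems 1 and 2, using $|f^{1/2}-\hat f^{1/2}|\le\epsilon^{-1/2}|f-\hat f|$ for the first. $\square$

With the usual calibration $\sigma^2=1/n$, the two rates agree.

5.2. *Squares and cubes.* Divide $[0,1]^d$ into $m=k^d$ equal cubes, use products of the one-dimensional kernels for $k$ cells, and impose (5.1) on the gradient in Euclidean norm. Draw the coordinates of $U_t$ independently as above. Then $|U_t-t|\le3\sqrt d/(2k)$, and the function $t\mapsto|\mathbb E\,U_t-t|$ has $L^2$ norm at most $\frac12\sqrt d\,k^{-3/2}$. The same expansion gives

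$$\|\hat u-u\|_2\le3dM\,m^{-\min(\alpha,3/2)/d},$$

which can be inserted into either theorem.

For $d=2$ and $\alpha\le3/2$, this proves the rate $\sqrt n\,m^{-\alpha/2}$ sketched at the end of Carter (2001). That sketch also asserts the rate for $3/2<\alpha\le2$, taking the edge contribution to be of order $m^{-1}$. However, the density $u(s,t)=\frac12+s$ has $\hat u-u=c(s)-s$, whose norm is exactly $m^{-3/4}/\sqrt{12}$. The rate for $\alpha>3/2$ therefore does not follow from Theorems 1 and 2 with these kernels, and it is not claimed here.
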